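# Efficient estimation of the link function in single-index quantile regression with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a single-index model for one conditional quantile of a right-censored response, with a twice continuously differentiable link. We derive a lower bound for the asymptotic variance of pointwise link estimators with the bias of a local-linear fit. The bound is attained by a weighted check-loss estimator in which each observation has its own quantile level. Censoring may depend on the covariates, provided it is conditionally independent of the response and its survival function can be estimated uniformly at rate $n^{-2/5}$. The conditional law of the response must be regular in time near the quantile, but apart from the link it need not be smooth in the covariates. In return, the results hold at almost every index value. An index estimator with error $o_P(n^{-2/5})$ suffices, and we construct one under an identifiability condition. With a plug-in bandwidth, the link estimator has the smallest one-sided error bounds among all estimators, over local alternatives with a given curvature bound.

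*Keywords and Phrases:* Bahadur representation, conditional quantiles, convolution theorem, double robustness, local-linear smoothing, survival analysis.

## 1 Introduction

A conditional quantile of a lifetime is identified as soon as follow-up extends beyond it, whereas a conditional mean involves the whole upper tail. When there are several covariates, a single-index structure allows such a quantile to be estimated at a one-dimensional rate. For complete data, this model has been studied by Wu et al. (2010), Kong and Xia (2012) and Ma and He (2016).

For right-censored data, Bücher, El Ghouch and Van Keilegom (2014), henceforth BEV, combine the index structure with the weighted check loss of El Ghouch and Van Keilegom (2009). Their Theorem 3.1 linearizes the link estimator uniformly over $n^{-1/2}$-neighborhoods of the index vector, under censoring that is independent of response and covariates. Their Corollary 3.2 deduces asymptotic normality, assuming that a $\sqrt n$-consistent index estimator is available. (All comparisons below refer to the 2014 version.) Christou and Akritas (2019) give a non-iterative algorithm and asymptotic theory for the index. Zhao et al. (2017) estimate the index efficiently in the smaller model in which the entire conditional law depends on it. We know of no result on the best attainable accuracy for the link.

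This paper provides one, and strengthens the theorem of BEV in three ways.

1. **A wider expansion.** Theorem 3.1 covers a family of estimators that contains theirs. It allows covariate-dependent censoring, under a rate condition, and data-driven bandwidths. It is uniform over neighborhoods of radius $(nh)^{-1/2}$, where $h$ is the bandwidth. An explicit drift shows that $o_P\{(nh)^{-1/2}\}$ is the exact requirement on the index estimator.
2. **A smaller variance.** One member of the family has variance factor $1/I(v)$, for an explicit information $I(v)$, at almost every index value $v$ (Theorem 3.3). This requires a censoring estimator of rate $n^{-2/5}$, which exists in the setting of BEV. Their variance factor is strictly larger except in degenerate cases, and the ratio is unbounded.
3. **Optimality.** No regular estimator with the same bias has a smaller variance (Theorem 3.4). Under a one-sided error criterion and a given curvature bound, the estimator is exactly optimal for the link value itself among all estimators (Theorem 4.1).

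Our conditions are not nested in those of BEV. We drop their smoothness conditions on the laws indexed by $X^T\beta$. We add that the conditional distribution function has a positive derivative at the quantile, the quantity from which $I(v)$ is built. We do not analyze their iterative algorithm, nor do we estimate the index efficiently.

Several ingredients are known. Augmentation of inverse probability weights is due to Robins and Rotnitzky (1992), and enters nonparametric regression in Rubin and van der Laan (2007), Wang et al. (2010) and Kennedy (2023). Efficient weighting with merely consistent weights goes back to Robinson (1987) and, for quantiles, to Newey and Powell (1990). Sample splitting is used as in Schick (1986). The least favorable hazards are those of the Kaplan–Meier problem (Wellner, 1982). The Gaussian regression counterpart of Theorem 4.1 follows from Donoho (1994) and Armstrong and Kolesár (2018); see also Fan (1993).

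Section 2 defines the estimator and Section 3 states its asymptotic properties. Section 4 treats the bandwidth, and Section 5 quantifies the gain. The proofs are collected in two appendices.

## 2 Model and estimation

Let $Y\ge0$ be a response and $C\ge 0$ a censoring variable, independent given a covariate $X\in\mathbb R^d$, $d\ge2$. We observe $n$ independent copies of $(X,Z,\Delta)$, where $Z=\min(Y,C)$ and $\Delta=\mathbb 1(Y\le C)$. Write
$$F(t|x)=\Pr(Y\le t\mid X=x),\qquad S=1-F,\qquad G(t|x)=\Pr(C\ge t\mid X=x).$$
For a fixed $\tau\in(0,1)$, the model is
$$F\{q(x)|x\}=\tau,\qquad q(x)=m(x^T\beta_0),\tag{2.1}$$
where $\beta_0$ is a unit vector with positive first coordinate. Put $U=X^T\beta_0$, and let $f_\tau(x)$ be the derivative of $F(\cdot|x)$ at $q(x)$. We fix a time $T$ beyond the quantiles of interest, and often suppress the argument $x$.

Let $Q=\Delta/G(Z|X)$. For $s\le T$, the variable
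$$H(s)=Q\,\mathbb 1(Z<s)+\frac{\mathbb 1(Z\ge s)}{G(s|X)}-1$$
has conditional mean zero given $X$, so it can serve as a control variate. Given measures $\nu(\cdot|x)$ on $[0,T]$ of mass at most one, define an individual quantile level and a residual by
$$\tau^\nu=\tau+\int H(s)\,\nu(ds|X),\qquad \xi^\nu=Q\,\mathbb 1\{Z\le q(X)\}-\tau^\nu ,$$
and let $s_\nu^2(x)=\mathbb E[(\xi^\nu)^2\mid X=x]$. The efficient choice will be
$$\nu_*(ds|x)=\zeta\{F(s|x)\}F(ds|x),\qquad \zeta(p)=\frac{1-\tau}{(1-p)^2}\mathbb 1(p\le\tau),$$
which has mass $\tau$. We write $\xi_*$ and $s_*^2$ for its residual and variance. By Lemma B.1,
$$s_*^2(x)=(1-\tau)\int\frac{\nu_*(ds|x)}{G(s|x)}\ge\tau(1-\tau).$$
The efficient weight will be $w_*=f_\tau/s_*^2$.

Split the sample into two halves. From each half, compute estimators $\hat G>0$, $\hat\nu$ and $\hat w\ge0$ of $G$, of $\nu$ and of a bounded weight function $w$, where $\hat\nu$ has mass at most one. For observation $i$, let $\hat Q_i$, $\hat\tau_i$ and $\hat w_i$ be the versions of $Q$, $\tau^\nu$ and $w(X_i)$ based on the *other* half. Put $\ell_i(y)=\hat Q_i(y-Z_i)_+-\hat\tau_iy$ and
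$$(\hat m,\hat m')(u,\beta,h)\in\operatorname*{argmin}_{a,b\in\mathbb R}\sum_{i=1}^n\hat w_i\,K\Big(\frac{X_i^T\beta-u}{h}\Big)\,\ell_i\{a+b(X_i^T\beta-u)\}.\tag{2.2}$$
The criterion is convex and piecewise linear. For $\hat w=1$ and $\hat\nu=0$, it is the criterion (2.6) of BEV up to an additive constant.

The following procedure targets $(w_*,\nu_*)$. Steps 1–3 are carried out on each half separately.

**Step 1.** Compute $\hat G$, for instance the Kaplan–Meier estimator truncated below at $1/n$.

**Step 2.** Choose integers $j=j_n\to\infty$ with $2^j\le n^{1/(6d+6)}$. Put $\delta=2^{-j}$, and let $A_j(x)$ be the dyadic cube of side $\delta$ containing $x$. At $t=0,\delta T,2\delta T,\dots,T$, let $\hat F(t|x)$ be the average of $\Delta_i\mathbb 1(Z_i\le t)/\hat G(Z_i|X_i)$ over the observations with $X_i\in A_j(x)$. Interpolate linearly in $t$.

**Step 3.** Set $\hat\nu(ds|x)=\zeta\{\hat F(s|x)\}\hat F(ds|x)$ and $\hat w=\hat f_\tau/\hat s^2$, where
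$$\hat f_\tau(x)=\frac{2\sqrt\delta}{\operatorname{Leb}\{t\in[0,T]:|\hat F(t|x)-\tau|\le\sqrt\delta\}},\qquad \hat s^2=(1-\tau)\max\Big\{\tau,\int\frac{d\hat\nu}{\hat G}\Big\}.$$
The first expression is the difference quotient of Siddiqui (1960), and is read as zero if its denominator vanishes. On cubes with fewer than $\sqrt n$ observations, set $\hat\nu$, $\hat f_\tau$ and $\hat w$ to zero.

**Step 4.** Choose a bounded Borel set $B\subset\mathbb R^d$, and let $R_0=\sup_{x\in B}\|x\|$. Let $\mathcal B_n$ be an $n^{-1}$-net of $\{\|\beta\|=1,\beta_1\ge0\}$ with $O(n^d)$ points. For $\beta\in\mathcal B_n$ and $k\le n$, let $\mathcal S_{\beta,k}$ consist of the functions $x\mapsto p(x^T\beta)$, where $p:[-R_0,R_0]\to[0,T]$ is quadratic on each of $k$ equal subintervals. Divide the second half of the sample into two equal parts. On the first part, minimize $\sum_i\mathbb 1_B(X_i)\ell_i\{\phi(X_i)\}$ over each $\mathcal S_{\beta,k}$. Among the resulting fits, select the one with the smallest such sum on the second part, and call its direction $\hat\beta$.

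**Step 5.** Estimate $m(v)$ by $\hat m(v,\hat\beta,h)$, and $q(x)$ by $\hat m(x^T\hat\beta,\hat\beta,h)$.

Steps 2–4 are designed to work without smoothness in $x$, not for computational speed. Any estimators that meet the conditions of the next section may replace them.

## 3 Asymptotic results

Let $J$ be a bounded open interval and $\mathcal X=\{x\in\operatorname{supp}(X):x^T\beta_0\in J\}$. The following conditions involve constants $\eta>0$ and $\bar f<\infty$.

**(A1)** $K$ is a symmetric Lipschitz density supported in $[-1,1]$. The bandwidth satisfies $nh^3\to\infty$ and $nh^5=O(1)$.

**(A2)** On $J$, the link has a bounded continuous second derivative, and $\eta\le m\le T-\eta$.

**(A3)** $X$ is bounded and $U$ has a density $f_U$.

**(A4)** For $x\in\mathcal X$, $F(\cdot|x)$ has a density $f(\cdot|x)$ with $f(t|x)\le\bar f$ for $|t-q(x)|\le\eta$. The derivative $f_\tau(x)$ exists and is positive.

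**(A5)** $G(T|x)\ge\eta$ for $x\in\mathcal X$.

We need some notation. Functions defined on $\mathcal X$ are extended by zero. For bounded $\phi$ and $v\in J$, let
$$\langle\phi\rangle(u)=\mathbb E[\phi(X)\mid U=u]f_U(u),\qquad \|\phi\|_h^2=h^{-1}\mathbb E[\phi(X)^2\mathbb 1(|U-v|\le2h)].$$
If $\phi$ is random, the last expectation is over $X$ only. At a Lebesgue point, $\langle\phi\rangle$ denotes the Lebesgue value. Put
$$\omega_\epsilon(x)=\sup_{0<|s|\le\epsilon}\Big|\frac{F\{q(x)+s|x\}-\tau}{s}-f_\tau(x)\Big|,\qquad \rho_n(x)=\sup_{t\le T}|\hat G(t|x)-G(t|x)|,$$
and $\bar\rho_n=\sup_{\mathcal X}\rho_n$.

Call $v\in J$ *regular* for $(w,\nu)$ if the following three properties hold:

- $v$ is a Lebesgue point of $\langle1\rangle$, $\langle wf_\tau\rangle$, $\langle wf_\tau X\rangle$ and $\langle w^2s_\nu^2\rangle$;
- $V=\langle wf_\tau\rangle(v)>0$;
- $\|\omega_\epsilon\|_h\to0$ as $(\epsilon,h)\to0$.

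If $w>0$, almost every $v\in J$ is regular, by Lemma B.2. Here and below, "almost every $v$" refers to the law of $U$. If $\omega_\epsilon\to0$ uniformly, every continuity point of the four functions with $V>0$ is regular.

Let $\varepsilon_n=(nh)^{-1/2}$, and let $|\cdot|_{TV}$ be the total variation norm, viewed as a function of $x$. For each half of the sample, we require the following.

**(N1)** $\bar\rho_n=o_P(1)$, and $\sup\{\hat w(x):x\in\mathcal X,\ |x^T\beta_0-v|\le2h\}=O_P(1)$.

**(N2)** $\|\hat w-w\|_h+\big\||\hat\nu-\nu|_{TV}\big\|_h=o_P(1)$.

**(N3)** $\|\rho_n\|_h\,\big\||\hat\nu-\nu_*|_{TV}\big\|_h=o_P(\varepsilon_n)$.

Finally, let $\bar K_l=\int t^lK(t)\,dt$, $\bar K_l'=\int t^lK^2(t)\,dt$, $\bar K=\operatorname{diag}(1,\bar K_2)$ and $\bar K'=\operatorname{diag}(\bar K_0',\bar K_2')$. Put $e_1=(1,0)^T$, $k(t)=K(t)(1,t)^T$, $t_i=(U_i-v)/h$ and $\mu=\langle wf_\tau X\rangle(v)/V$. Define
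$$\mathbb M_n(u,\beta,h')=\sqrt{nh}\begin{pmatrix}\hat m(u,\beta,h')-m(v)-\tfrac12h^2\bar K_2m''(v)\\ h\{\hat m'(u,\beta,h')-m'(v)\}\end{pmatrix},\qquad W_n=\varepsilon_n\sum_{i=1}^nk(t_i)w(X_i)\xi_i^\nu .$$

**Theorem 3.1.** *Assume (A1)–(A5) and (N1)–(N3), and let $v$ be regular for $(w,\nu)$. Fix $M>0$ and a sequence $\lambda_n\to0$. Then*
$$\sup\Big\|\mathbb M_n(v+\varepsilon_n\kappa,\ \beta_0+\varepsilon_n\gamma,\ h')+V^{-1}\bar K^{-1}W_n-m'(v)(\kappa-\mu^T\gamma)e_1\Big\|=o_P(1).$$
*The supremum is over $|\kappa|\le M$, $\|\gamma\|\le M$, $|h'/h-1|\le\lambda_n$ and all minimizers in (2.2), which exist with probability tending to one. If $\hat w=w$ and $\hat\nu=\nu$ are nonrandom and $\bar\rho_n=o_P(\varepsilon_n)$, then $\hat G$ may be computed from the whole sample.*

For $w=1$, $\nu=0$ and $\kappa,\gamma=O(\sqrt h)$, the drift vanishes and we obtain the expansion of BEV.

**Corollary 3.2.** *Under the conditions of Theorem 3.1, let $\tilde\beta-\beta_0=o_P(\varepsilon_n)$ and $\tilde h/h\to1$ in probability, and let $x^T\beta_0=v$. Then $\mathbb M_n(v,\tilde\beta,\tilde h)$ and $\mathbb M_n(x^T\tilde\beta,\tilde\beta,\tilde h)$ converge weakly to*
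$$\mathcal N_2\big(0,\sigma^2_{w,\nu}(v)\bar K^{-1}\bar K'\bar K^{-1}\big),\qquad \sigma_{w,\nu}^2(v)=\langle w^2s_\nu^2\rangle(v)/V^2 .$$
*If instead $\varepsilon_n^{-1}(\tilde\beta-\beta_0)\to\gamma$ in probability, the second limit is shifted by $m'(v)(x-\mu)^T\gamma\,e_1$.*

Thus the rate required of $\tilde\beta$ cannot be relaxed when $m'(v)\ne0$ and $x\ne\mu$. For $(w_*,\nu_*)$, the variance factor is $1/I(v)$, where
$$I(v)=f_U(v)\,\mathbb E\left[\frac{f_\tau(X)^2}{(1-\tau)^2\int_0^{q(X)}\{S^2(s|X)G(s|X)\}^{-1}F(ds|X)}\ \middle|\ U=v\right].\tag{3.1}$$
To attain it we use two further conditions. The second concerns only Step 4.

**(G)** $\bar\rho_n=O_P(n^{-2/5})$.

**(B)** The values $x^T\beta_0$, $x\in B$, lie in a compact subinterval of $J$. For $x\in B\cap\mathcal X$ and $|t-q(x)|\le\eta$, we have $f(t|x)\ge\eta$. The restriction of the law of $X$ to $\{x\in B:m'(x^T\beta_0)\ne0\}$ has a nonzero absolutely continuous part.

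If $C$ is independent of $(X,Y)$ and $\Pr(Z>T)>0$, the Kaplan–Meier estimator satisfies (G), even with rate $n^{-1/2}$ (Gill, 1983). The same is true of the usual estimator in a Cox model for $C$, under the conditions of Andersen and Gill (1982).

**Theorem 3.3.** *Assume (A1)–(A5) and (G).*

*(i) There is a set $J_*\subset J$, depending only on the law of $(X,Y,C)$ and containing almost every $v\in J$, with the following property. Each $v\in J_*$ is regular for $(w_*,\nu_*)$, and the estimators of Steps 1–3 satisfy (N1)–(N3) at $v$ with these limits. Hence Corollary 3.2 holds with variance factor $1/I(v)$.*

*(ii) If also (B) holds, then $\hat\beta-\beta_0=o_P(n^{-2/5})$. For every $x$ with $v=x^T\beta_0\in J_*$,*
$$\sqrt{nh}\,\Big\{\hat m(x^T\hat\beta,\hat\beta,h)-q(x)-\tfrac12h^2\bar K_2m''(v)\Big\}\rightsquigarrow\mathcal N\big(0,\bar K_0'/I(v)\big).$$

*(iii) Suppose that $\omega_\epsilon\to0$ uniformly, and that $f_\tau$ and $x\mapsto f(\cdot|x)\in L^1[0,T]$ are uniformly continuous on $\mathcal X$. Then $J_*$ may be taken to contain every point that is regular for $(w_*,\nu_*)$.*

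We turn to the lower bound. Let $C_c^2$ denote the twice continuously differentiable functions with compact support. For $g\in C_c^2$, put
$$m_{n,g}(u)=m(u)+\varepsilon_ng\{(u-v)/h\},\qquad\vartheta_n(g)=\int K(t)\,m_{n,g}(v+ht)\,dt .$$
Note that $\vartheta_n(0)=m(v)+\frac12h^2\bar K_2m''(v)+o(\varepsilon_n)$ is the centering used above.

**Theorem 3.4.** *Assume (A1)–(A5), and let $v$ be regular for $(w_*,\nu_*)$. For each $g\in C_c^2$ and all large $n$, there is a law $P_{n,g}$ satisfying (2.1) with link $m_{n,g}$. It leaves $\beta_0$, $G$ and the law of $X$ unchanged, and multiplies the conditional density of $Y$ by $1+O(\varepsilon_n)$. These laws have the following properties.*

*(i) If $\varepsilon_n^{-1}\{T_n-\vartheta_n(g)\}$ has the same weak limit under every $P_{n,g}$, this limit is the convolution of $\mathcal N(0,\bar K_0'/I(v))$ with a probability law.*

*(ii) For every sequence of estimators $T_n$,*
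$$\sup_{\mathcal G\subset C_c^2\text{ finite}}\ \liminf_{n\to\infty}\ \max_{g\in\mathcal G}\ nh\,\mathbb E_{n,g}\{T_n-\vartheta_n(g)\}^2\ge\bar K_0'/I(v).$$

*(iii) Under (G) and (B), and for $v\in J_*$, the estimator $\hat m(v,\hat\beta,h)$ satisfies the hypothesis of (i) with limit exactly $\mathcal N(0,\bar K_0'/I(v))$.*

The alternatives inherit the bounded density in (A4). They also inherit a positive derivative at their own quantile if $f(\cdot|x)$ and $G(\cdot|x)$ are continuous and positive on $[q(x)-\eta,q(x)+\eta]$.

## 4 Bandwidth selection

Theorem 3.4 compares estimators that share a bias. We now choose kernel and bandwidth so that the estimator is optimal for $m(v)$ itself.

Fix $L>|m''(v)|$ and $\alpha\in(0,1/2)$, and let $z$ be the standard normal $(1-\alpha)$-quantile. Take the laws $P_{n,g}$ of Theorem 3.4 with $h=n^{-1/5}$. Let $\mathcal G_L$ be the set of $g\in C_c^2$ with
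$$\big|\tfrac12m''(v)t^2+g(t)-g(0)-g'(0)t\big|\le\tfrac12Lt^2\quad\text{for all }t.$$
This is the local form of the requirement that the link deviates from its tangent at $v$ by at most $L(u-v)^2/2$.

In the spirit of Huber (1968), we say that $T_n$ has *accuracy* $r$ if, for each $g\in\mathcal G_L$ and each sign,
$$\limsup_{n\to\infty}P_{n,g}\big[\pm n^{2/5}\{T_n-m_{n,g}(v)\}>r\big]\le\alpha .$$
Put
$$c_*=\Big\{\frac{15z^2}{4L^2I(v)}\Big\}^{1/5},\qquad r_*=\frac{Lc_*^2}{2},\qquad \hat I=n^{-4/5}\sum_{i=1}^nK\{n^{1/5}(X_i^T\hat\beta-v)\}\,\hat w_i\hat f_{\tau,i},$$
where $\hat f_{\tau,i}$ is $\hat f_\tau(X_i)$ computed from the other half. Let $\hat c$ and $\hat r$ be $c_*$ and $r_*$ with $I(v)$ replaced by $\hat I$.

**Theorem 4.1.** *Assume (A2)–(A5), and let $v$ be regular for $(w_*,\nu_*)$.*

*(i) No sequence of estimators has accuracy $r<r_*$.*

*(ii) Assume also (G), (B) and $v\in J_*$, and let $K(t)=\frac34(1-t^2)_+$. Then $\hat I\to I(v)$ in probability, and $\hat m(v,\hat\beta,\hat c\,n^{-1/5})$ has accuracy $r_*$. The defining inequalities remain true with $\hat r$ in place of $r_*$.*

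In particular, $\hat m\pm\hat r\,n^{-2/5}$ is a confidence interval that accounts for the bias. Its asymptotic error is at most $\alpha$ on either side, under each $P_{n,g}$ with $g\in\mathcal G_L$.

## 5 Numerical comparison

The variance factor of BEV is $\sigma_{1,0}^2(v)$, and $s_0^2=\int_0^qdF/G-\tau^2$. Since $(1-\tau)^2\int_0^qdF/S^2=\tau(1-\tau)$, we have
$$s_0^2-s_*^2=\int_0^q\Big(\frac1G-1\Big)\Big\{1-\frac{(1-\tau)^2}{S^2}\Big\}dF\ge0 .$$
Writing $\mathbb E_v$ for expectation given $U=v$, we get, for almost every $v\in J$,
$$\sigma_{1,0}^2(v)\,I(v)=\frac{\mathbb E_v[s_0^2]}{\mathbb E_v[s_*^2]}\times\frac{\mathbb E_v[s_*^2]\,\mathbb E_v[f_\tau^2/s_*^2]}{(\mathbb E_v[f_\tau])^2}.$$
Both factors are at least one, the second by the Cauchy–Schwarz inequality. The product equals one if and only if $\Pr\{C<Y\le q(X)\mid U=v\}=0$ and $f_\tau(X)$ is constant given $U=v$.

The second factor is unbounded. For example, suppose there is no censoring, and that given $U=v$ we have $f_\tau=1$ with probability $p$ and $f_\tau=p$ otherwise. Then this factor is at least $1/(4p)$.

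The first factor alone can be substantial. In Model 1 of BEV, $Y-e^U$ is standard exponential and $C$ is exponential with rate $\lambda$. The second factor is then one, and the first is
$$\frac{\{1-(1-\tau)^{1-\lambda}\}/(1-\lambda)-\tau^2\exp(-\lambda e^v)}{\{(1-\tau)^{1-\lambda}-(1-\tau)^2\}/(1+\lambda)} .$$

| Average censoring | $\tau=0.3$ | $\tau=0.5$ | $\tau=0.7$ |
|---|---|---|---|
| 25% ($\lambda=0.088$) | 1.08 | 1.19 | 1.47 |
| 50% ($\lambda=0.218$) | 1.17 | 1.40 | 1.94 |

Table 1: Asymptotic variance of the estimator of BEV divided by the bound, at $v=0.8$. The entries evaluate the formula above and are not simulation results.

## A Appendix A: Proofs of the main results

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$ or on the variables in which the bound is uniform. If $v$ is a Lebesgue point of $\langle\phi\rangle$ and $\chi$ is bounded with compact support, then
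$$h^{-1}\mathbb E\big[\chi\{(U-v)/h\}\phi(X)\big]\to\langle\phi\rangle(v)\int\chi .\tag{A.1}$$

*Proof of Theorem 3.1.* Let $\mathcal W=\{|U-v|\le2h\}$, so that $\Pr(\mathcal W)\asymp h$. Write $a=m(v)+\varepsilon_n\theta_1$ and $b=m'(v)+\varepsilon_n\theta_2/h$. Let $\pi=(\theta,\gamma,\kappa,h'/h)$, with $\theta$ in an arbitrary fixed ball and the other entries as in the theorem. Put $t=(U-v)/h$ and
$$D=U-v+\varepsilon_n(X^T\gamma-\kappa),\qquad y_\pi=a+bD,\qquad k_\pi=K(D/h')(1,D/h)^T .$$
A subgradient of the criterion with respect to $\theta$ is $\Psi_n(\pi)=\varepsilon_n\sum_i\psi_{\pi,i}$, where
$$\psi_\pi=\hat w\,k_\pi\{\hat Q\,\mathbb 1(Z\le y_\pi)-\hat\tau\}.$$

By (A1), $\varepsilon_n/h\to0$ and $h^2/\varepsilon_n=O(1)$. Hence, for large $n$, $k_\pi$ vanishes outside $\mathcal W$. On $\mathcal W$ we have, uniformly, $\|k_\pi-k(t)\|\lesssim\varepsilon_n/h+\lambda_n$ and
$$\frac{y_\pi-q(X)}{\varepsilon_n}=d_\pi+o(1),\qquad d_\pi=\theta_1+\theta_2t+m'(v)(X^T\gamma-\kappa)-\frac{h^2}{2\varepsilon_n}m''(v)t^2 .\tag{A.2}$$
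In particular, $|y_\pi-q(X)|\le c_1\varepsilon_n$ for a constant $c_1$, and $y_\pi\in[0,T]$.

Consider the observations in one half, and condition on the other half. By (N1), we may assume that $\bar\rho_n\le\eta/2$ and that $\hat w$ is bounded on $\mathcal W$ by a fixed constant. Let $P$ denote expectation over a new observation, and put $\psi^\circ=w(X)k(t)\xi^\nu$. Lemma B.1 gives $P\psi^\circ=0$.

*Fluctuations.* On $\mathcal W$,
$$|\hat Q-Q|\mathbb 1(Z\le T)\lesssim\rho_n,\qquad|\hat\tau-\tau^\nu|\lesssim\rho_n+|\hat\nu-\nu|_{TV}.$$
By (A4), the conditional probability that $Y$ lies between $y_\pi$ and $q(X)$ is $O(\varepsilon_n)$. Therefore $\sup_\pi P\|\psi_\pi-\psi^\circ\|^2\lesssim h\,\iota_n^2$, where
$$\iota_n^2=\varepsilon_n+(\varepsilon_n/h+\lambda_n)^2+\bar\rho_n^2+\|\hat w-w\|_h^2+\big\||\hat\nu-\nu|_{TV}\big\|_h^2=o_P(1).$$

The functions $\mathbb 1(Z\le y_\pi)$ are indicators of half-spaces in $(X,Z)$. The map $\pi\mapsto k_\pi$ is Lipschitz, with constant a multiple of $\mathbb 1_{\mathcal W}$. The remaining factors do not depend on $\pi$ and are bounded on $\mathcal W$, where $\hat Q$ enters only for $Z\le T$. Hence each coordinate of $\{\psi_\pi-\psi^\circ\}$ is a class with envelope $E\asymp\mathbb 1_{\mathcal W}$. Its uniform $L^2$ covering numbers, relative to $E$, are at most $(c_2/\epsilon)^{c_3}$, with constants free of $n$.

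For such a class, with second moments at most $\sigma^2\le PE^2$, Corollary 5.1 of Chernozhukov et al. (2014) bounds the expected supremum of the empirical process by a multiple of
$$\sigma\sqrt{\log(c_2\|E\|_{P,2}/\sigma)}+n^{-1/2}\|E\|_\infty\log(c_2\|E\|_{P,2}/\sigma).$$
Multiply by $\varepsilon_n\sqrt n=h^{-1/2}$. On the event that $\iota_n$ is small, the centered part of $\varepsilon_n\sum_i(\psi_{\pi,i}-\psi_i^\circ)$ then has conditional expected supremum
$$\lesssim\iota_n\sqrt{\log(1/\iota_n)}+\varepsilon_n\log(1/\varepsilon_n)=o_P(1).$$

*Mean.* By Lemma B.1,
$$n\varepsilon_nP\psi_\pi=\frac1{h\varepsilon_n}P\Big[\hat wk_\pi\Big\{\int_q^{y_\pi}(1+r)\,dF+R\Big\}\Big].$$
The term in $R$ is $o_P(1)$, by the Cauchy–Schwarz inequality and (N3). The integral differs from $f_\tau(X)\{y_\pi-q(X)\}$ by at most a multiple of $\varepsilon_n(\omega_{c_1\varepsilon_n}+\bar\rho_n)$. Using (A.2), (N2), the regularity of $v$ and (A.1), we obtain, uniformly in $\pi$,
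$$n\varepsilon_nP\psi_\pi=h^{-1}P[k(t)wf_\tau d_\pi]+o_P(1)=V\bar K(\theta-b_ne_1)+o_P(1),$$
where
$$b_n=\frac{h^2}{2\varepsilon_n}\bar K_2m''(v)+m'(v)(\kappa-\mu^T\gamma).$$

*Conclusion.* Adding the two halves gives, uniformly in $\pi$,
$$\Psi_n(\pi)=V\bar K(\theta-\theta^*)+o_P(1),\qquad\theta^*=b_ne_1-V^{-1}\bar K^{-1}W_n .$$
Since $W_n$ has bounded variance, $\theta^*$ is bounded in probability, uniformly in $(\gamma,\kappa)$.

We finish with a convexity argument, as in Pollard (1991). Fix $\epsilon>0$. With probability tending to one, $(\theta-\theta^*)^T\Psi_n(\pi)>0$ whenever $\|\theta-\theta^*\|=\epsilon$, simultaneously for all $(\gamma,\kappa,h')$. By the subgradient inequality, the criterion at any point outside this circle exceeds its value at the radial projection onto the circle. So minimizers exist, and all of them lie within $\epsilon$ of $\theta^*$. This is the asserted expansion.

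For the last statement, apply the above with $\hat G=G$. Replacing $G$ by $\hat G$ changes $\Psi_n$ by at most a multiple of $\varepsilon_n\bar\rho_n\#\{i:|U_i-v|\le2h\}$, which is $O_P(\bar\rho_n/\varepsilon_n)=o_P(1)$. ∎

*Proof of Corollary 3.2.* The summands of $W_n$ are independent, centered and $O(\varepsilon_n)$. By (A.1), $\operatorname{Var}(W_n)\to\langle w^2s_\nu^2\rangle(v)\bar K'$, so Lindeberg's theorem applies. Now use Theorem 3.1 with $\gamma=\varepsilon_n^{-1}(\tilde\beta-\beta_0)$ and with $\kappa=0$ or $\kappa=x^T\gamma$. ∎

*Proof of Theorem 3.3.* Let $d_j$ be the functions of Lemma B.3. Let $J_*$ be the set of points that are regular for $(w_*,\nu_*)$ and satisfy $\|d_j\|_h\to0$ as $j\to\infty$ and $h\to0$. By Lemma B.2, it contains almost every $v\in J$.

For $v\in J_*$, Lemma B.3 yields (N1) and, with probability tending to one,
$$\big\||\hat\nu-\nu_*|_{TV}+|\hat f_\tau-f_\tau|+|\hat w-w_*|\big\|_h^2\lesssim\|d_j\|_h^2+\sqrt\delta+h^{-1}n^{-1/3}\to0 .\tag{A.3}$$
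This gives (N2). Since $n^{-2/5}=O(\varepsilon_n)$, condition (G) then gives (N3). As $w_*f_\tau=w_*^2s_*^2=f_\tau^2/s_*^2$, the variance factor is $1/I(v)$. This proves (i).

Part (ii) follows from Lemma B.4 and Corollary 3.2. Part (iii) follows from the last statement of Lemma B.3. ∎

*Proof of Theorem 3.4.* Let $\Lambda=-\log S$, and let $a(s|x)$ be as in Lemma B.1. Put $\delta_g(x)=\varepsilon_ng\{(x^T\beta_0-v)/h\}$. Where $\delta_g(x)=0$, leave the law of $Y$ unchanged. Elsewhere, replace its hazard by
$$d\Lambda_g=(1+b_ga)\,d\Lambda,\qquad b_g(x)=\frac{\Lambda(q)-\Lambda(q+\delta_g)}{\int_0^{q+\delta_g}a\,d\Lambda}.$$
Then $\Lambda_g(q+\delta_g)=\Lambda(q)$, so (2.1) holds exactly with link $m_{n,g}$.

By (A4), the numerator of $b_g$ is $-\delta_g\{f_\tau+O(\omega_{|\delta_g|}+\varepsilon_n)\}/(1-\tau)$. By Lemma B.1, the denominator is $s_*^2/(1-\tau)+O(\varepsilon_n)$. Thus, uniformly in $x$,
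$$b_g=-\delta_g\{w_*+O(\omega_{|\delta_g|}+\varepsilon_n)\}.\tag{A.4}$$
Since $a$ and $\int a\,d\Lambda$ are bounded, $\Lambda_g$ is a cumulative hazard for large $n$. The density is multiplied by $(1+b_ga)\exp(-b_g\int_0^{\cdot}a\,d\Lambda)=1+O(\varepsilon_n)$.

By Lemma B.1, the log-likelihood ratio of one observation is
$$\Delta\log\{1+b_ga(Z)\}-b_g\int_0^Za\,d\Lambda=b_g\xi_*-\tfrac12b_g^2\Delta a(Z)^2+O(|b_g|^3).$$
Sum over the observations, and use (A.1), (A.4) and the regularity of $v$. The cubic terms total $O_P(\varepsilon_n)$. The sum of the $b_g^2\Delta a(Z)^2$ has mean tending to $I(v)\int g^2$ and variance $O(\varepsilon_n^2)$. The linear terms are centered, and replacing $b_g$ by $-\delta_gw_*$ changes their sum by a variable with variance $o(1)$. Hence
$$\log\frac{dP_{n,g}^n}{dP^n}=\Gamma_n(g)-\frac{I(v)}2\int g^2+o_P(1),\qquad\Gamma_n(g)=-\varepsilon_n\sum_{i=1}^ng(t_i)w_*(X_i)\xi_{*,i}.\tag{A.5}$$
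For bounded, compactly supported functions, the $\Gamma_n(g)$ are jointly asymptotically centered normal, with covariance $I(v)\int g\tilde g$.

The experiments are therefore locally asymptotically normal on $C_c^2$, equipped with this inner product. Moreover, $\varepsilon_n^{-1}\{\vartheta_n(g)-\vartheta_n(0)\}=\int Kg$. As $C_c^2$ is dense in $L^2$, this linear functional has squared norm $\bar K_0'/I(v)$. In such experiments, the convolution and local asymptotic minimax theorems (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5) give precisely (i) and (ii), with that squared norm as the variance.

For (iii), Theorems 3.1 and 3.3 give
$$\varepsilon_n^{-1}\{\hat m(v,\hat\beta,h)-\vartheta_n(0)\}=\Gamma_n(K)/I(v)+o_P(1).$$
By (A.5) and Le Cam's third lemma, the limit under $P_{n,g}$ is $\mathcal N(\int Kg,\bar K_0'/I(v))$. ∎

*Proof of Theorem 4.1.* (i) Let $T_n$ have accuracy $r$, and take $b>\max(r,0)$. Let $\varphi$ be the convolution of $s\mapsto s_+$ with a smooth symmetric density supported in $[-\epsilon,\epsilon]$, where $\epsilon<b$. Choose $R_1$ with $b\le\{L-|m''(v)|\}R_1^2/2$. Let $\chi\in C_c^2$ take values in $[0,1]$ and equal one on $[-R_1,R_1]$. Put
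$$g_\pm(t)=\pm\varphi(b-Lt^2/2)-\tfrac12m''(v)t^2\chi(t).$$
Then $g_\pm(0)=\pm b$ and $g_\pm'(0)=0$. Since $0\le b-\varphi(b-Lt^2/2)\le\min(b,Lt^2/2)$, both functions belong to $\mathcal G_L$.

The test that decides for $g_+$ when $T_n>m(v)$ has both error probabilities asymptotically at most $\alpha$. By (A.5) and the Neyman–Pearson lemma, this forces $I(v)\int(g_+-g_-)^2\ge4z^2$. Write $b=Lc^2/2$ and let $\epsilon\to0$. We obtain
$$z^2\le I(v)\int(b-Lt^2/2)_+^2\,dt=\tfrac4{15}I(v)L^2c^5 ,$$
that is, $b\ge r_*$. Since $b>\max(r,0)$ was arbitrary, $r\ge r_*$.

(ii) In $\hat I$, replacing $\hat\beta$ by $\beta_0$ costs $o_P(1)$, because $K$ is Lipschitz and $n^{1/5}(\hat\beta-\beta_0)=o_P(1)$. By (A.3) and Markov's inequality, applied conditionally on the other half, we may then replace $\hat w_i\hat f_{\tau,i}$ by $w_*f_\tau(X_i)$. The resulting sum has mean tending to $I(v)$ and vanishing variance. Hence $\hat I\to I(v)$.

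Now apply Theorem 3.1 with $h=c_*n^{-1/5}$ and $h'=\hat c\,n^{-1/5}$, together with (A.5) and Le Cam's third lemma. Under $P_{n,g}$, the variable $n^{2/5}\{\hat m-m_{n,g}(v)\}$ is asymptotically normal with variance $\bar K_0'/\{c_*I(v)\}$ and mean
$$\int K(t)\big\{\tfrac12m''(v)c_*^2t^2+g(c_*t)-g(0)\big\}dt .$$
Here $\bar K_2=1/5$ and $\bar K_0'=3/5$. For $g\in\mathcal G_L$, the mean is thus at most $Lc_*^2/10=r_*/5$ in absolute value, and $z$ times the standard deviation equals $4r_*/5$. This proves accuracy $r_*$. By contiguity, $\hat r\to r_*$ in probability under $P_{n,g}$, which gives the last statement. ∎

## B Appendix B: Auxiliary results

Conditions (A2)–(A5) are in force throughout.

**Lemma B.1.** *Let $x\in\mathcal X$.*

*(i) Fix $\hat G$ and $\hat\nu$ with $\rho_n(x)\le\eta/2$, and put $r=G/\hat G-1$. For a new observation and $y\in[0,T]$,*
$$\mathbb E[\hat Q\,\mathbb 1(Z\le y)-\hat\tau\mid X=x]=\int_q^y(1+r)\,dF+R(x),\qquad|R|\le\sup_{s\le T}|r(s)|\;|\hat\nu-\nu_*|_{TV},$$
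*where $R$ does not depend on $y$. In particular, $\mathbb E[\xi^\nu\mid X=x]=0$ for every $\nu$.*

*(ii) Let $a(s|x)=(1-\tau)\mathbb 1(s\le q)/\{S(s)G(s)\}$ and $d\Lambda=dF/S$. Then $\xi_*=\Delta a(Z)-\int_0^Za\,d\Lambda$, and*
$$s_*^2=\mathbb E[\Delta a(Z)^2\mid X=x]=(1-\tau)\int a\,d\Lambda=(1-\tau)\int d\nu_*/G .$$

*Proof.* By conditional independence, $\mathbb E[\hat Q\mathbb 1(Z\le y)\mid X=x]=\int_0^y(1+r)\,dF$ and $\Pr(Z\ge s\mid X=x)=S(s)G(s)$. So the estimated version of $H(s)$ has conditional mean
$$\bar H(s)=\int_0^sr\,dF+r(s)S(s),\qquad|\bar H|\le\sup|r| .$$
For $s\le q$ we have $\nu_*((s,T])=1-(1-\tau)/S(s)$, and $\nu_*$ has no mass beyond $q$. Fubini's theorem gives
$$\int\bar H\,d\nu_*=\int_0^qr\Big(1-\frac{1-\tau}S\Big)dF+\int_0^qr\,\frac{1-\tau}S\,dF=\int_0^qr\,dF .$$
Hence (i) holds with $R=-\int\bar H\,d(\hat\nu-\nu_*)$.

For (ii), note that
$$\int H\,d\nu_*=Q\,\nu_*((Z,T])+\int\frac{\mathbb 1(Z\ge s)}{G(s)}\,\nu_*(ds)-\tau .$$
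Substituting this into the definition of $\xi_*$ gives the stated form. Thus $\xi_*$ is the integral of $a$ against the counting process martingale of the uncensored events. Its conditional variance is $\mathbb E[\Delta a(Z)^2\mid X=x]=\int a^2G\,dF$, which equals the last two expressions. ∎

**Lemma B.2.** *Let $\phi_j$ be uniformly bounded functions with $\phi_j(X)\to0$ almost surely. Then, for almost every $v$, $\|\phi_j\|_h\to0$ as $j\to\infty$ and $h\to0$ jointly.*

*Proof.* Let $\Phi_l=\sup_{j\ge l}\phi_j^2$. The functions $\langle\Phi_l\rangle$ decrease in $l$, and their integrals $\mathbb E\Phi_l(X)$ tend to zero. So almost every $v$ is a Lebesgue point of all of them and satisfies $\langle\Phi_l\rangle(v)\to0$. At such a point, $\limsup\|\phi_j\|_h^2\le4\langle\Phi_l\rangle(v)$ for every $l$. ∎

The lemma applies to $\omega_\epsilon$, which is at most $\bar f$ for $\epsilon\le\eta$ and decreases to zero as $\epsilon\downarrow0$.

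**Lemma B.3.** *Assume (G), and let $J'\subset J$ be a compact interval. There are uniformly bounded nonrandom functions $d_j$, not depending on $J'$, with $d_j(X)\to0$ almost surely, such that the following holds with probability tending to one. The cubes on which Step 3 sets the estimators to zero have total probability $O(n^{-1/3})$. Outside these cubes, for $x\in\mathcal X$ with $x^T\beta_0\in J'$,*
$$|\hat\nu-\nu_*|_{TV}+|\hat f_\tau-f_\tau|+|\hat w-w_*|\lesssim d_j(x)+\delta^{1/4}.$$
*Under the assumptions of Theorem 3.3(iii), $d_j\to0$ uniformly in these $x$.*

*Proof.* Let $\|\cdot\|_1$ be the norm of $L^1[0,T]$, and let $\Pi_j$ average a function over the $2^j$ time intervals of Step 2. For $j$ with $2^{-j/4}\le\eta$, put
$$d_j(x)=\mathbb E\big[\,|f_\tau(X)-f_\tau(x)|+\|f(\cdot|X)-f(\cdot|x)\|_1+\omega_{2^{-j/4}}(X)\ \big|\ X\in A_j(x)\big]+\|\Pi_jf(\cdot|x)-f(\cdot|x)\|_1 .$$
Apply Lévy's martingale convergence theorem to the distances from $(f_\tau(X),f(\cdot|X))$ to the points of a countable dense subset of $\mathbb R\times L^1[0,T]$. This shows that the first two terms vanish almost everywhere as $j\to\infty$. By the same theorem, the third has upper limit at most $\omega_{1/l}(x)$ for every large $l$, so it vanishes too. The last term tends to zero for every $x$.

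Under the assumptions of Theorem 3.3(iii), all four convergences are uniform in the stated $x$. For the last term, this is because $\{f(\cdot|x):x\in\mathcal X\}$ is then totally bounded in $L^1[0,T]$.

*Sampling error.* At most $O(\delta^{-d})=O(n^{1/6})$ cubes meet the support of $X$. By Chernoff's bound, with probability tending to one, every cube of probability at least $8n^{-1/2}$ is retained. The discarded cubes thus have total probability $O(n^{-1/3})$.

Let $A=A_j(x)$ be a retained cube. For large $n$, $A\cap\operatorname{supp}(X)\subset\mathcal X$. Write $\bar F=\mathbb E[F(\cdot|X)\mid X\in A]$, and let $\hat f$ be the derivative of $\hat F(\cdot|x)$. Replacing $\hat G$ by $G$ changes $\hat f$ by $O_P(\bar\rho_n)=o_P(\delta)$ in $L^1$. After this replacement, condition on the cube memberships and apply Hoeffding's inequality with a union bound. With probability tending to one, every increment of $\hat F$ over a time interval, in every such cube, is within $n^{-1/4}\log n$ of the increment of $\bar F$. Since $\delta^{-2}\le n^{1/6}$, we conclude that, with probability tending to one,
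$$\|\hat f-\Pi_j\bar F'\|_1\le\delta,\qquad\text{and hence}\qquad\|\hat f-f(\cdot|x)\|_1\le\delta+d_j(x).\tag{B.1}$$

*The measure.* The function $\zeta$ is bounded, and Lipschitz apart from one jump. Hence $\int_0^1\sup_{|e|\le\epsilon}|\zeta(p+e)-\zeta(p)|\,dp\lesssim\epsilon$, and
$$|\hat\nu-\nu_*|_{TV}\le\|\zeta\|_\infty\|\hat f-f\|_1+\int_0^T|\zeta(\hat F)-\zeta(F)|\,dF\lesssim\delta+d_j .$$
It follows that $|\hat s^2-s_*^2|\lesssim\delta+d_j$. Both variances are at least $\tau(1-\tau)$, so it remains only to treat $\hat f_\tau$.

*The density.* On $A$, we have $|q(X)-q(x)|\lesssim\delta$. By (A4), $\bar F$ is therefore $\bar f$-Lipschitz within distance $\eta/2$ of $q(x)$. Together with (B.1) and the definition of $d_j$, this gives, for a constant $c_4$,
$$|\hat F\{q(x)+s|x\}-\tau-f_\tau(x)s|\le d_j(x)|s|+c_4\delta,\qquad|s|\le\delta^{1/4}.$$
So the set in the denominator of $\hat f_\tau$ contains all $q+s$ with
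$$|s|\le\min\Big\{\delta^{1/4},\ \frac{\sqrt\delta-c_4\delta}{f_\tau+d_j}\Big\}.$$
This yields $\hat f_\tau\le f_\tau+d_j+O(\delta^{1/4})$.

Conversely, suppose that $f_\tau-d_j>2\delta^{1/4}$, and let $s_1=(\sqrt\delta+2c_4\delta)/(f_\tau-d_j)$. For small $\delta$ we have $s_1\le\delta^{1/4}$. By monotonicity of $\hat F$, the set is then contained in $[q-s_1,q+s_1]$, so that $\hat f_\tau\ge f_\tau-d_j-O(\sqrt\delta)$. If $f_\tau-d_j\le2\delta^{1/4}$, then trivially $\hat f_\tau\ge0\ge f_\tau-d_j-2\delta^{1/4}$. ∎

**Lemma B.4.** *Under (G) and (B), the estimator of Step 4 satisfies $\hat\beta-\beta_0=o_P(n^{-2/5})$.*

*Proof.* Condition on the first half of the sample, assuming $\bar\rho_n\le\eta/2$. Let $\|\phi\|_B^2=\mathbb E[\mathbb 1_B(X)\phi(X)^2]$. For $\phi$ with values in $[0,T]$, let $\ell_\phi$ be the loss $\mathbb 1_B(X)\ell\{\phi(X)\}$ of a new observation, and put $\mathcal E(\phi)=P(\ell_\phi-\ell_q)$. The loss is convex and uniformly Lipschitz in the fitted value on $[0,T]$.

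By Lemma B.1, Lemma B.3 and (G), $\varrho=\|R\|_B=o_P(n^{-2/5})$. By (A4), (B) and monotonicity, $|F(y|x)-\tau|\asymp|y-q(x)|$ for $y\in[0,T]$ and $x\in B\cap\mathcal X$. Integrating Lemma B.1(i) in $y$ gives constants $c_5,c_6>0$ with
$$c_5\|\phi-q\|_B^2-c_6\varrho^2\le\mathcal E(\phi)\le c_6(\|\phi-q\|_B^2+\varrho^2).\tag{B.2}$$

*One good candidate.* Let $\beta^*\in\mathcal B_n$ be nearest to $\beta_0$. Since $m''$ is uniformly continuous on compact subintervals of $J$, piecewise Taylor polynomials give an element of $\mathcal S_{\beta^*,k}$ within $o(k^{-2})+O(1/n)$ of $q$ on $B$. We can therefore choose $k^*=o(n^{1/5})$ and $\phi^*\in\mathcal S_{\beta^*,k^*}$ with $a_n=\|\phi^*-q\|_B=o(n^{-2/5})$. Put $r_n=(k^*/n)^{1/2}+a_n+\varrho$, so that $r_n=o_P(n^{-2/5})$.

The class $\mathcal S_{\beta^*,k^*}$ is a convex subset of a linear space of dimension at most $3k^*$. Let $P_n$ be the empirical measure of the first part. By symmetrization, the contraction principle and the Cauchy–Schwarz inequality in an orthonormal basis,
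$$\mathbb E\sup_{\|\phi-\phi^*\|_B\le Mr_n}|(P_n-P)(\ell_\phi-\ell_{\phi^*})|\lesssim Mr_n(k^*/n)^{1/2}\le Mr_n^2 .$$
For large $M$, (B.2) gives $\mathcal E(\phi)-\mathcal E(\phi^*)\gtrsim M^2r_n^2$ whenever $\|\phi-\phi^*\|_B=Mr_n$. By Markov's inequality and convexity, the fit $\hat\phi^*$ in this class is within $Mr_n$ of $\phi^*$, with conditional probability $1-O(1/M)$. Thus $\|\hat\phi^*-q\|_B=o_P(n^{-2/5})$.

*Selection.* This is the usual hold-out argument (Massart, 2007). Condition also on the first part, and let $P_n'$ be the empirical measure of the second. There are $O(n^{d+1})$ fits. By Bernstein's inequality, with probability tending to one, all of them satisfy
$$|(P_n'-P)(\ell_\phi-\ell_q)|\lesssim\|\phi-q\|_B(\log n/n)^{1/2}+\log n/n .$$
Comparing the selected fit $\hat\phi$ with $\hat\phi^*$ and using (B.2), we get
$$\|\hat\phi-q\|_B^2\lesssim\|\hat\phi^*-q\|_B^2+\varrho^2+\log n/n=o_P(n^{-4/5}).$$

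*From the fit to the direction.* By (B), there is a compact interval $J_0\subset J$ on which $|m'|$ is bounded away from zero, with the following property. The law of $X$ dominates $p(x)\,dx$ for some $p\ge0$ with $\int p>0$ that vanishes outside $\{x\in B:x^T\beta_0\in J_0\}$. By continuity of translations in $L^1$, there is an $s>0$ such that $p_e(x)=\min\{p(x),p(x+se)\}$ has integral at least $\frac12\int p$ for every unit vector $e$.

Choose a unit vector $e\perp\hat\beta$ with $(e^T\beta_0)^2=1-(\hat\beta^T\beta_0)^2$. Then $\hat\phi(x+se)=\hat\phi(x)$, so
$$\|\hat\phi-q\|_B^2\ge\tfrac14\int p_e(x)\{q(x+se)-q(x)\}^2dx\gtrsim1-(\hat\beta^T\beta_0)^2\gtrsim\|\hat\beta-\beta_0\|^2 .$$
The last inequality holds because $1+\beta^T\beta_0$ is bounded away from zero on the closed half-sphere. ∎
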